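# The Exact Cost of Drift in Online Regularized Learning in Reproducing Kernel Hilbert Space

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We determine the worst-case mean-square prediction error of online regularized learning in a reproducing kernel Hilbert space (RKHS) with dependent and non-stationary data. Suppose that the conditional covariance operators, averaged over windows of fixed length, stay between $mR$ and $MR$ for a fixed operator $R$ and grow by a relative amount at most $d$ per window. Let the target have smoothness $\beta\in(0,2)$, where $\beta=1$ means membership in the RKHS. With gain $a$, regularization parameter $\lambda$ and noise independent of the inputs, the error is of order**

$$\lambda^{\beta}\min\Big\{\frac1\lambda,\ 1+\frac{d}{a\lambda}\Big\}^{\vartheta}+a,\qquad \vartheta=\Big(\frac{\sqrt M-\sqrt m}{\sqrt M+\sqrt m}\Big)^2 .$$

**The upper bound holds for every bounded Mercer kernel, and a suitable kernel attains it. In particular, under unrestricted drift, convergence is guaranteed for all targets of smoothness $\beta$ if and only if $\beta\ge\vartheta$. For targets in the RKHS, convergence in the RKHS norm requires neither weak dependence nor a slowly varying regularization path.**

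## I. INTRODUCTION

An online kernel algorithm estimates a regression function by one gradient step per observation. For independent and identically distributed (i.i.d.) data, its convergence rates are well understood ([3]-[5]). Data from dynamical systems and changing environments are rarely i.i.d., and the question is how much accuracy is lost as a result.

Smale and Zhou [6] and Hu and Zhou [7] treated independent inputs whose distributions converge. Roy and Saminger-Platz [8] obtained rates for stationary mixing Markov chains with a fixed regularization parameter. Zhang and Li [1] allowed dependence and non-stationarity together. Their main theorem concerns mean-square convergence in the RKHS norm. It assumes an eigenvalue-wise persistence of excitation (P.E.) condition, weak dependence, and a regularization path whose increments are $o(a(k)\lambda(k))$. Chen, Li and Zhang [2] formulated excitation as an operator lower bound on conditional covariances, extending the finite-dimensional condition of Guo [11]. They proved mean-square and almost sure consistency, with a rate in a special case. They still require a slowly varying regularization path, and use $a(k)\propto(k+1)^{-\tau_1}$ and $\lambda(k)\propto(k+1)^{-\tau_2}$ with $3\tau_2<\tau_1$ and $\tau_1+\tau_2<1$.

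Both [1] and [2] assume that the target lies in the RKHS. Rougher targets have been studied for i.i.d. data ([5], [9]) and for batch learning under a fixed covariate shift ([10]).

This paper allows drift of any speed, dependent inputs with no mixing assumption, and targets outside the RKHS. We first show that the dependence and drift hypotheses of [1] are unnecessary for convergence in the RKHS norm. Our main result concerns the prediction error, where drift does have a cost. We find this cost up to constants, as a function of the drift speed, the ratio $M/m$, the smoothness and the tuning. This gives a necessary and sufficient condition for convergence and the best rate that regular tuning can achieve.

The difficulty is that covariance operators at different instants do not commute. Their gradient steps contract the RKHS norm but can increase the prediction norm. We control this with Peetre's $K$-functional ([15]), evaluated at a scale that shrinks linearly in the accumulated gain. A completion of squares, of the kind used in the circle criterion ([16]), produces the exponent $\vartheta$. For the lower bound we prescribe a self-similar profile and read off the covariance operators from it. That strategy comes from counterexamples to regularity for parabolic equations with rough coefficients ([13], [14]; see also [12]).

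Notation and symbols: $\preceq$ is the order of self-adjoint operators, $(f\otimes f')f''=\langle f'',f'\rangle f$, and $x_+=\max\{x,0\}$. The letter $C$ denotes positive constants independent of time. We write $X\lesssim Y$ for $X\le CY$, and $X\asymp Y$ when both $X\lesssim Y$ and $Y\lesssim X$ hold.

## II. ONLINE REGULARIZED LEARNING IN RKHS

### A. Reproducing Kernel Hilbert Space

Let $K$ be a Mercer kernel on a subset $\mathscr X$ of a Euclidean space. Its RKHS $\mathscr H_K$ has inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|_K$, and $f(x)=\langle f,K_x\rangle$.

Let $R$ be a deterministic, injective, positive compact operator on $\mathscr H_K$, normalized so that $\|R\|\le1$. Denote its eigenvalues by $\sigma_j$ and its orthonormal eigenvectors by $\phi_j$. For $\beta\ge0$, let $\mathscr H^\beta$ be the completion of $\mathrm{span}\{\phi_j\}$ in the norm

$$\|f\|_\beta^2=\sum_j\sigma_j^{1-\beta}\langle f,\phi_j\rangle^2 .$$

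These spaces decrease as $\beta$ grows, and $\mathscr H^1=\mathscr H_K$. If $R=\int K_x\otimes K_x\,\mathrm d\mu$, they are the usual power spaces ([9]), and $\|\cdot\|_0$ is the norm of $L^2(\mu)$.

### B. Problem Formulation

The observations are

$$y(k)=f^\star(x(k))+v(k),\quad k\ge0, \tag{1}$$

where $(x(k),v(k))$ is adapted to a filtration $\{\mathcal F(k)\}$ with $\mathcal F(-1)$ trivial.

*Assumption 1:* $\mathbb E[v(k)K_{x(k)}|\mathcal F(k-1)]=0$ and $\mathbb E[v^2(k)]\le\bar v^2$ for all $k$.

*Assumption 2:* $\sup_xK(x,x)<\infty$.

*Assumption 3:* The sequence $\{v(k)\}$ is independent of $\{x(k)\}$, and $\mathbb E[v(i)v(j)]=0$ for $i\ne j$.

The noise hypothesis of [1] implies Assumptions 1 and 3. Assumption 1 alone lets the inputs depend on past outputs.

*Definition 1:* For a fixed integer $h\ge1$, the *window covariance operator* is

$$T_k=\frac1h\sum_{j=k}^{k+h-1}\mathbb E\big[K_{x(j)}\otimes K_{x(j)}\,\big|\,\mathcal F(k-1)\big].$$

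### C. The Stochastic Gradient Algorithm

We study the algorithm of [1], [2] and [4], started from a deterministic $f_0\in\mathscr H_K$:

$$f_{k+1}=f_k-a(k)\big((f_k(x(k))-y(k))K_{x(k)}+\lambda(k)f_k\big). \tag{2}$$

Its error is $e_k=f_k-f^\star$.

*Condition 1:* The sequences $a$ and $\lambda$ are positive and nonincreasing, they tend to zero, and $\sum_ka(k)\lambda(k)=\infty$.

*Definition 2:* A nonnegative nonincreasing sequence $z$ is *regular* if $z(k)\le(1+a(k)\lambda(k)/8)\,z(k+1)$ for all large $k$.

*Condition 2:* The sequences $a$ and $\lambda$ are regular, and $a(k)=\mathcal O(\lambda^\eta(k))$ for some $\eta>0$.

*Remark 1:* If $a(k)\lambda(k)\ge8/(k+1)$, every sequence $z_0(k+1)^{-p}$ with $z_0\ge0$ and $0\le p\le1$ is regular. Condition 2 does not require $a(k)=o(\lambda(k))$.

## III. MAIN RESULTS

All proofs are given in Section IV. We begin with the setting of [1], in which $f^\star\in\mathscr H_K$.

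**Proposition 1:** Suppose that Assumptions 1-2 and Condition 1 hold, $a(k)=o(\lambda(k))$ and $f^\star\in\mathscr H_K$. If

$$b(k)\triangleq\mathbb E\big\langle\lambda(k)(T_k+\lambda(k)I)^{-1}f^\star,f^\star\big\rangle\to0,$$

then $\mathbb E\|e_k\|_K^2\to0$. If moreover Condition 2 holds, $T_k\succeq mR$ a.s. for all $k$ and some $m>0$, and $f^\star\in\mathscr H^\beta$ with $1\le\beta\le2$, then

$$\mathbb E\|e_n\|_K^2\lesssim\lambda^{\beta-1}(n)+a(n)/\lambda(n).$$

*Remark 2:* The P.E. condition of [2] bounds $T_k$ below by a strictly positive compact operator, possibly random. It gives $b(k)\to0$ by monotonicity of the inverse and dominated convergence. No condition on the drift is needed.

To compare with [1, Theorem 1], take $h=1$. Let $f_\lambda(k)$ and $\varphi(k)$ be the regularization path and dependence coefficient defined there. The resolvent identity gives

$$b(k)\le\|f^\star\|_K\,\|f^\star-f_\lambda(k)\|_K\,\big(1+\varphi(k)/\lambda(k)\big).$$

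That theorem assumes $\varphi(k)=\mathcal O(\lambda^2(k))$, and its proof uses $f_\lambda(k)\to f^\star$. These two facts already imply $b(k)\to0$.

Positivity of the ordered eigenvalues alone does not ensure $f_\lambda(k)\to f^\star$. For example, take $K(x,x')=1+\min\{x,x'\}$ on $[0,1]$, i.i.d. inputs uniform on $[0,1/2]$, and $f^\star(x)=(x-1/2)_+$. Then $f_\lambda(k)\equiv0$. We therefore express excitation in operator order.

*Condition 3 (two-sided P.E. condition):* There are constants $0<m<M<\infty$ such that $mR\preceq T_k\preceq MR$ a.s. for all $k$.

*Condition 4 (drift speed):* There is a regular sequence $d$ such that $T_{k+h}\preceq(1+d(k))T_k$ a.s. for all $k$.

*Remark 3:* Condition 4 only measures the drift. Under Condition 3 it always holds with $d\equiv M/m-1$.

Condition 3 makes $\|\cdot\|_0^2$ equivalent to the mean-square prediction error over the next window. It also gives $\mathbb E[f^2(x(k))]\le hM\|f\|_0^2$. Hence $f\mapsto f(x(k))$ extends continuously from $\mathscr H_K$ to $\mathscr H^0$, and (1) makes sense for every $f^\star\in\mathscr H^0$.

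For example, let $\mu$ be a probability measure of full support, and suppose that the window averages of the conditional input laws lie between $m\mu$ and $M\mu$. Then Condition 3 holds, up to normalization, with $R=\int K_x\otimes K_x\,\mathrm d\mu$, and the extension is ordinary evaluation.

Define

$$\vartheta=\Big(\frac{\sqrt M-\sqrt m}{\sqrt M+\sqrt m}\Big)^2,\qquad \omega(k)=\min\Big\{1,\ \lambda(k)+\frac{d(k)}{a(k)}\Big\},\qquad V_\tau(f)=\tau^{\vartheta}\big\langle R(I+\tau R)^{-1}f,f\big\rangle .$$

The quadratic form $V_\tau$ extends continuously to $\mathscr H^0$. The next lemma is used for both the upper and the lower bound.

**Lemma 1:** Suppose that Assumptions 1-2 and Conditions 1-3 hold and $f^\star\in\mathscr H^\beta$ with $0<\beta<2$. Fix $C_0\ge1$. For all large $n$ and $1\le t\le C_0/\lambda(n)$,

$$\mathbb EV_t(e_n)\lesssim\lambda^{-\vartheta}(n)\big(\lambda^\beta(n)+\bar v^2a(n)\big).$$

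**Theorem 1:** Suppose that Assumptions 1-2 and Conditions 1-4 hold and $f^\star\in\mathscr H^\beta$ with $0<\beta<2$. For all large $n$,

$$\mathbb E\|e_n\|_0^2\lesssim\big(\lambda^\beta(n)+\bar v^2a(n)\big)\Big(\frac{\omega(n)}{\lambda(n)}\Big)^{\vartheta}+\bar v^2a(n)\log\frac1{\omega(n)}. \tag{3}$$

If Assumption 3 also holds, then

$$\mathbb E\|e_n\|_0^2\lesssim\lambda^{\beta-\vartheta}(n)\,\omega^\vartheta(n)+a(n), \tag{4}$$

and $\mathbb E\|e_n\|_0^2\to0$ whenever the sequence $\lambda^{\beta-\vartheta}\omega^\vartheta$ is bounded.

In Lemma 1 and Theorem 1, the constants and the threshold for $n$ are uniform over the data. They depend only on $a,\lambda,d,\beta,m,M,h,C_0$ and on upper bounds for $\sup_xK(x,x)$, $\bar v$, $\|f_0\|_K$ and $\|f^\star\|_\beta$.

**Theorem 2:** Let $0<m<M$ and $0<\beta<2$. There are a Mercer kernel on $[0,1]$ and an operator $R$, with $\mathscr H^\beta\subset C[0,1]$, such that the following hold for all $h$ and $f_0$, all $a,\lambda$ satisfying Conditions 1-2, and all regular $d$.

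(a) Let $\mathcal E(n)$ be the supremum of $\mathbb E\|e_n\|_0^2$ over targets with $\|f^\star\|_\beta\le1$, independent inputs satisfying Conditions 3-4, and noises satisfying Assumptions 1 and 3 with $\bar v=1$. For all large $n$,

$$\mathcal E(n)\asymp\lambda^{\beta-\vartheta}(n)\,\omega^\vartheta(n)+a(n).$$

(b) If $\lambda^{\beta-\vartheta}\omega^\vartheta$ is unbounded, there are a single $f^\star\in\mathscr H^\beta$ and a single independent input sequence satisfying Conditions 3-4 for which $\limsup_n\mathbb E\|e_n\|_0^2=\infty$, even with $v\equiv0$.

*Remark 4:* Under the noise hypothesis of [1], boundedness of $\lambda^{\beta-\vartheta}\omega^\vartheta$ is thus necessary and sufficient for convergence over the whole class. With unrestricted drift, $\omega(n)=1$ for large $n$ and the criterion is $\beta\ge\vartheta$. Since $\vartheta<1$, it always admits smoothness below that of $\mathscr H_K$. For $M/m=4$ the threshold is $1/9$. At the other extreme, a drift of order $a(k)\lambda(k)$ costs only a constant factor.

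**Corollary 1:** Let $d(k)=d_0(k+1)^{-\kappa}$ with $d_0>0$ and $0\le\kappa\le1$, and put

$$r=\max\Big\{\frac{(\beta-\vartheta)_+}{1+(\beta-\vartheta)_+},\ \ \frac{\beta-(1-\kappa)\min\{\beta,\vartheta\}}{1+\beta}\Big\}.$$

Every tuning covered by Theorem 2 has $\mathcal E(n)\gtrsim n^{-r}$. If $r>0$, some such tuning makes the right side of (4) of order $n^{-r}$.

*Remark 5:* For $\kappa=1$ we get $r=\beta/(1+\beta)$, the exponent obtained in [4] for i.i.d. data and $1\le\beta\le2$. The lower bounds concern the iterates of (2) and the worst kernel. They do not exclude better rates for particular kernels or other estimators. We do not claim that the noise terms in (3), which permit feedback, are sharp.

## IV. PROOFS OF MAIN RESULTS

Fix a sufficiently large $k_0$. For the block $k,\dots,k+h-1$ with $k\ge k_0$, write

$$\lambda=\lambda(k),\quad\alpha=\sum_ja(j),\quad\rho=1-\prod_j(1-a(j)\lambda(j)),\quad\gamma=a(k)-a(k+h).$$

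These numbers are as small as we wish, $\gamma\le\alpha$, and

$$a(k)\lambda\le\rho\le\alpha\lambda\le ha(k)\lambda,\qquad\rho\ge\tfrac34\sum_ja(j)\lambda(j). \tag{5}$$

Given a large $n$, use the blocks starting at $k_i=k_1+(i-1)h$, where $k_0\le k_1<k_0+h$ and $k_{N+1}=n$. A subscript $i$ refers to the $i$-th block. Put $\Lambda_i=\sum_{l=i}^N\rho_l$. Then $\sum_i\gamma_i\le a(0)$, and for every nonincreasing $F\ge0$,

$$\sum_{l\ge i}\rho_lF(\Lambda_l)\le\int_0^{\Lambda_i}F(s)\,\mathrm ds. \tag{6}$$

Regularity has two consequences. First, by (5), each regular sequence $z$ among $a,\lambda,d$ satisfies

$$z(k_i)\le\exp(\Lambda_i/6)\,z(n). \tag{7}$$

Second, regularity of $\lambda$ gives $1/\lambda(j+1)\le1/\lambda(j)+a(j)/8$ for $j\ge k_0$. If $n$ is large and $\sum_{j=k}^{n-1}a(j)\le2/\lambda(n)$, it follows that $k>k_0$ and $\lambda(k)\le4\lambda(n)/3$. Such $k$ therefore tend to infinity with $n$, and

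$$\sum_{j=k}^{n-1}a(j)\lambda(j)\le3,\qquad z(n)\le z(k)\le2z(n)\quad(z=a,\lambda,d). \tag{8}$$

We need three auxiliary lemmas. Set

$$c=\tfrac12(\sqrt m+\sqrt M)^2,\quad g=\sqrt{mM},\quad\bar m=\tfrac12(m+M),\quad\Delta=\tfrac12(M-m).$$

Then $c=\bar m+g$, $c(1-\vartheta)=2g$ and $\Delta=c\sqrt\vartheta$.

**Lemma 2:** Let $S$ be bounded, positive and injective, and let $mS\preceq T\preceq MS$, where $m=M$ is allowed. Put $A=\tau S(I+\tau S)^{-1}$ and $V^S_\tau(f)=\tau^{\vartheta-1}\langle Af,f\rangle$. For $\tau>0$ and $0\le\varepsilon\le1$,

$$2\tau^{\vartheta-1}\langle Tf,Af\rangle+c\,\partial_\tau V^S_\tau(f)+\frac{c\varepsilon}\tau V^S_\tau(f)\ge m\varepsilon\tau^{\vartheta-1}\langle Sf,f\rangle .$$

*Proof.* Write $T=S^{1/2}PS^{1/2}$ with $mI\preceq P\preceq MI$. Let $u=S^{1/2}f$ and $z=(I+\tau S)^{-1}u$. Then

$$\langle Tf,Af\rangle=\langle Pu,u-z\rangle,\quad V_\tau^S=\tau^\vartheta\langle u,z\rangle,\quad\partial_\tau V^S_\tau=\tau^{\vartheta-1}\big(\|z\|^2-(1-\vartheta)\langle u,z\rangle\big).$$

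Since $2cP-(P+g)^2=(M-P)(P-m)$,

$$2\langle Pu,u-z\rangle+c\|z\|^2-2g\langle u,z\rangle=\frac1c\|cz-(P+g)u\|^2+\frac1c\langle(M-P)(P-m)u,u\rangle .$$

The last term is nonnegative, and $\langle u,z\rangle\ge\|z\|^2$. The left side of the assertion, divided by $\tau^{\vartheta-1}$, is therefore at least

$$\frac1c\big(\|cz-(P+g)u\|^2+\varepsilon\|cz\|^2\big)\ge\frac{\varepsilon}{2c}(m+g)^2\|u\|^2=m\varepsilon\|u\|^2.\qquad\blacksquare$$

**Lemma 3:** Suppose that Assumptions 1-2 and Condition 1 hold and $f^\star\in\mathscr H_K$. Write $T=T_k$ and $e=e_k$. Let $A,Q$ be commuting $\mathcal F(k-1)$-measurable operators with $0\preceq A\preceq I$, $0\preceq Q\preceq I/2$, $ATA\preceq CT$ and $T\preceq CA$. Then

$$\begin{aligned}\mathbb E\langle Ae_{k+h},e_{k+h}\rangle\le{}&(1-\rho+C\gamma)\mathbb E\langle Ae,e\rangle-2\alpha\mathbb E\langle Te,Ae\rangle+\mathbb E\langle(Q+C\alpha^2T)e,e\rangle\\&+2\rho^2\mathbb E\langle A(\rho+Q)^{-1}f^\star,f^\star\rangle+C\alpha^2\big(\bar v^2+\lambda^2\mathbb E\langle Tf^\star,f^\star\rangle\big).\end{aligned}$$

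*Proof.* In this proof $j$ runs over the block and $\mathcal O(\cdot)$ refers to the $L^2(\mathbb P)$ norm. For square-integrable $\mathcal F(k-1)$-measurable $f,f'$,

$$\sum_j\mathbb E[f(x(j))f'(x(j))]=h\,\mathbb E\langle Tf,f'\rangle. \tag{9}$$

Let $D^2=\mathbb E\langle Te,e\rangle+\bar v^2+\lambda^2\mathbb E\langle Tf^\star,f^\star\rangle$. By (9), the variables $e(x(j))$ and $(Ae)(x(j))$ are $\mathcal O(D)$, as is $v(j)$. Since $f_k=e+f^\star$ and $\rho\le\alpha\lambda$, the variables $\rho f_k(x(j))$ and $\rho(Af_k)(x(j))$ are $\mathcal O(\alpha D)$.

Put $r_j=f_j(x(j))-y(j)$ and $\pi_{i,j}=\prod_{l=i}^{j-1}(1-a(l)\lambda(l))\in[1-\rho,1]$. By (2),

$$f_j=\pi_{k,j}f_k-\sum_{i=k}^{j-1}a(i)\pi_{i+1,j}\,r_iK_{x(i)},\qquad k\le j\le k+h.$$

As $K$ is bounded, induction on $j$ gives $r_j=e(x(j))-v(j)+\mathcal O(\alpha D)$. Hence

$$e_{k+h}=w-\sum_jp_jK_{x(j)},\qquad w=e-\rho f_k,\qquad p_j=a(j)\big(e(x(j))-v(j)\big)+\mathcal O(\alpha^2D).$$

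We have $(Aw)(x(j))=(Ae)(x(j))+\mathcal O(\alpha D)$, and $\mathbb E[v(j)(Ae)(x(j))]=0$ by Assumption 1. Expanding the quadratic form yields

$$\mathbb E\langle Ae_{k+h},e_{k+h}\rangle\le\mathbb E\langle Aw,w\rangle-2\sum_ja(j)\mathbb E[e(x(j))(Ae)(x(j))]+C\alpha^2D^2 .$$

Replacing each $a(j)$ by $\alpha/h$ costs at most $C\gamma\mathbb E\langle Te,e\rangle\le C\gamma\mathbb E\langle Ae,e\rangle$. By (9), the sum then equals $\alpha\mathbb E\langle Te,Ae\rangle$.

Finally, $w=(1-\rho)e-\rho f^\star$. Young's inequality with the weight $G=\rho I+Q\preceq I$ gives

$$\langle Aw,w\rangle\le(1-\rho)^2\langle A(I+G)e,e\rangle+\rho^2\langle A(I+G^{-1})f^\star,f^\star\rangle .$$

It remains to use $(1-\rho)^2A(I+G)\preceq(1-\rho)A+Q$ and $I+G^{-1}\preceq2G^{-1}$. $\blacksquare$

**Lemma 4:** Assume the hypotheses of Lemma 1, and let $f^\star\in\mathscr H_K$. Put $\delta=\frac12\min\{\eta,1-\beta/2\}$. Let $(S,\vartheta',c')$ be either $(R,\vartheta,c)$ or $(T_k,0,2)$, and let $V^S_\tau(f)=\tau^{\vartheta'}\langle S(I+\tau S)^{-1}f,f\rangle$. For $\tau\ge1$ and $\zeta=\lambda\tau$,

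$$\begin{aligned}\mathbb EV^S_\tau(e_{k+h})\le{}&\big(1-\rho+C\gamma+C\rho\zeta^{\delta-1}\big)\,\mathbb EV^S_{\tau+c'\alpha}(e_k)\\&+C\rho\tau^{\vartheta'}\big(\lambda^\beta(1+\zeta^{\delta-1})+\bar v^2a(k)/\zeta\big).\end{aligned}\tag{10}$$

*Proof.* The second choice of $S$ is the case $m=M=1$ of Lemma 2. Let $m'$ be $m$ or $1$ accordingly. Take

$$\varepsilon=\min\{1,\zeta^\delta\},\qquad A=\tau S(I+\tau S)^{-1},\qquad Q=m'\alpha\varepsilon S/2 .$$

Lemma 3 applies because $T_k$ and $S$ are comparable, $ASA\preceq S$ and $S\preceq(1+\|S\|)A$. Multiply its conclusion by $\tau^{\vartheta'-1}$ and use Lemma 2. The terms containing $e=e_k$ are at most the expectation of

$$(1+\nu)V^S_\tau(e)+c'\alpha\,\partial_\tau V^S_\tau(e)-\big(m'\alpha\varepsilon/2-C\alpha^2\big)\tau^{\vartheta'-1}\langle Se,e\rangle,$$

where $\nu=-\rho+C\gamma+c'\alpha\varepsilon/\tau$ and $|\nu|\lesssim\alpha$.

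On $[\tau,\infty)$, the first two derivatives of $V^S_\cdot(e)$ are bounded by $C\tau^{\vartheta'-1}\langle Se,e\rangle$. By Taylor's formula, the first two terms above are at most

$$(1+\nu)V^S_{\tau+c'\alpha}(e)+C\alpha^2\tau^{\vartheta'-1}\langle Se,e\rangle .$$

Since $\varepsilon\ge\lambda^\delta$ and $\alpha\lesssim\lambda^{2\delta}$, the negative term absorbs all multiples of $\alpha^2\tau^{\vartheta'-1}\langle Se,e\rangle$ when $k_0$ is large. Also $\alpha\varepsilon/\tau\le h\rho\zeta^{\delta-1}$ by (5). This gives the first line of (10).

For the terms containing $f^\star$, the bound $\rho\le\alpha\lambda$ gives, for $s>0$,

$$\frac{s}{1+\tau s}\cdot\frac{\rho}{\rho+m'\alpha\varepsilon s/2}\lesssim\frac1\varepsilon\cdot\frac{s}{1+\tau s}\cdot\frac{\lambda}{\lambda+s}\le\frac1\varepsilon\Big(\frac\lambda\tau\Big)^{\beta/2}s^{1-\beta}.$$

The choice of $\delta$ gives $\varepsilon^{-1}(\lambda/\tau)^{\beta/2}\le\lambda^\beta(1+\zeta^{\delta-1})$. The Löwner-Heinz inequality states that $s\mapsto s^p$ is operator monotone for $0\le p\le1$. Together with monotonicity of the inverse, it gives $\|S^{(1-\beta)/2}f^\star\|_K\lesssim\|f^\star\|_\beta$. This bounds the resolvent term of Lemma 3.

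For its last term, (5) gives $\alpha^2\bar v^2/\tau\lesssim\rho\bar v^2a(k)/\zeta$ and $\alpha^2\lambda^2/\tau\lesssim\rho(\lambda/\tau)^{\beta/2}$, while $\langle T_kf^\star,f^\star\rangle\le M\|f^\star\|_\beta^2$. $\blacksquare$

**Proof of Proposition 1.** Apply Lemma 3 with $A=I$ and $Q=\alpha T_k$. Since $\rho(\rho+\alpha T_k)^{-1}\preceq\lambda(\lambda+T_k)^{-1}$,

$$\mathbb E\|e_{k+h}\|_K^2\le(1-\rho+C\gamma)\mathbb E\|e_k\|_K^2+C\rho\big(b(k)+a(k)/\lambda(k)\big).$$

Iteration gives

$$\mathbb E\|e_n\|_K^2\lesssim\exp(-\Lambda_1)+\sum_i\rho_i\exp(-\Lambda_i)\big(b(k_i)+a(k_i)/\lambda(k_i)\big).$$

By (6), the weights sum to at most one. For each fixed $i$, $\Lambda_i\to\infty$ as $n\to\infty$. This proves convergence. Under the additional hypotheses, $b(k)\le(\lambda(k)/m)^{\beta-1}\|f^\star\|_\beta^2$, and the rate follows from (6) and (7). $\blacksquare$

**Proof of Lemma 1.** Here and in the proof of (3), we may assume $f^\star\in\mathscr H_K$. Indeed, keep $\{x(k),v(k)\}$ fixed and replace $f^\star$ by its truncations in the basis $\{\phi_j\}$. This does not increase $\|f^\star\|_\beta$. The outputs converge in $L^2(\mathbb P)$, so each iterate converges in $L^2(\mathbb P;\mathscr H_K)$, and the bounds pass to the limit.

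Set $\tau_{N+1}=t$, $\tau_i=\tau_{i+1}+c\alpha_i$ and $\zeta_i=\lambda(k_i)\tau_{i+1}$. From (5), monotonicity of $\lambda$ and $\tau_i\le2\tau_{i+1}$,

$$\zeta_i\gtrsim\Lambda_i,\qquad\tau_i\lesssim(1+\Lambda_i)/\lambda(n). \tag{11}$$

Apply (10) to block $i$ with $S=R$ and $\tau=\tau_{i+1}$. By (6) and (11), the product of the multipliers from block $i$ onward is at most

$$\exp(-\Lambda_i+C+C\Lambda_i^\delta)\lesssim\exp(-\Lambda_i/2).$$

Let $B=\lambda^{-\vartheta}(n)(\lambda^\beta(n)+\bar v^2a(n))$. Note that $\tau_{i+1}^\vartheta/\zeta_i=\lambda^{-\vartheta}(k_i)\zeta_i^{\vartheta-1}$. By (7) and (11), the additive term of block $i$ is at most

$$C\rho_i\big(\lambda^\beta(k_i)+\bar v^2a(k_i)\big)\tau_{i+1}^\vartheta(1+1/\zeta_i)\lesssim B\rho_i\exp(\Lambda_i/3)\big(1+\Lambda_i+\Lambda_i^{\vartheta-1}\big).$$

Since $\vartheta>0$, (6) shows that these terms contribute $\mathcal O(B)$ in total. The initial value satisfies $\mathbb EV_{\tau_1}(e_{k_1})\le\tau_1^\vartheta\,\mathbb E\|e_{k_1}\|_0^2\lesssim\tau_1^\vartheta$. By (7) and (11), its contribution is at most $C\lambda^{-\vartheta}(n)\exp(-\Lambda_1/3)\lesssim\lambda^{2-\vartheta}(n)\le B$. $\blacksquare$

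**Proof of Theorem 1.** If $\omega(n)=1$, then (3) follows from Lemma 1 and $\|f\|_0^2\le2V_1(f)$.

Suppose $\omega(n)<1$, so that $d(n)\le a(n)\omega(n)$. Let $i_0$ be the largest $i$ with $\sum_{l\ge i}\alpha_l\ge1/\omega(n)$. This sum is at most $2/\omega(n)\le2/\lambda(n)$, so (8) holds on $[k_{i_0},n]$. Now set $\tau_{N+1}=1$, $\tau_i=\tau_{i+1}+2\alpha_i$, $\zeta_i=\lambda(k_i)\tau_{i+1}$ and

$$Y_i=\mathbb E\big\langle T_{k_i}(I+\tau_iT_{k_i})^{-1}e_{k_i},e_{k_i}\big\rangle .$$

The function $s\mapsto s/(1+\tau s)$ is operator monotone. For positive operators and $p\ge1$, it follows that

$$S'\preceq pS\ \Longrightarrow\ S'(I+\tau S')^{-1}\preceq pS(I+\tau S)^{-1}. \tag{12}$$

By Condition 4, $Y_{i+1}$ is therefore at most $1+d(k_i)$ times the left side of (10) with $S=T_{k_i}$ and $\tau=\tau_{i+1}$. The expectation on the right side of (10) is then $Y_i$.

We again have $\zeta_i\gtrsim\Lambda_i$, and $\Lambda_{i_0}\le3$. By (6) and (8), the sums over $i\ge i_0$ satisfy

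$$\sum d(k_i)\lesssim1,\qquad\sum\rho_i(1+\zeta_i^{\delta-1})\lesssim1,\qquad\sum\frac{\rho_i}{\zeta_i}\le\sum\frac{\alpha_i}{\tau_{i+1}}\lesssim1+\log\frac1{\omega(n)}.$$

Iterating (10) gives

$$\mathbb E\|e_n\|_0^2\lesssim Y_{N+1}\lesssim Y_{i_0}+\lambda^\beta(n)+\bar v^2a(n)\Big(1+\log\frac1{\omega(n)}\Big).$$

By (12) and Condition 3, $Y_{i_0}\lesssim\tau_{i_0}^{-\vartheta}\,\mathbb EV_{\tau_{i_0}}(e_{k_{i_0}})$. Since $\tau_{i_0}\asymp1/\omega(n)$, Lemma 1 at time $k_{i_0}$ and (8) prove (3).

Now let Assumption 3 hold. By linearity, $f_n$ is the noiseless iterate plus $w_n$, where $w_0=0$ and

$$w_{k+1}=G_kw_k+a(k)v(k)K_{x(k)},\qquad G_k=(1-a(k)\lambda(k))I-a(k)H_k,\qquad H_k=K_{x(k)}\otimes K_{x(k)}.$$

The noiseless iterate obeys (3) with $\bar v=0$. For $w_n$ we use a covariance bound familiar from the i.i.d. theory ([5]). Let $W_k$ be the conditional expectation of $w_k\otimes w_k$ given all inputs. Then

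$$W_{k+1}\preceq G_kW_kG_k+\bar v^2a^2(k)H_k .$$

Choose $C\ge\bar v^2$ with $W_{k_0}\preceq Ca(k_0)I$. If $k\ge k_0$ and $W_k\preceq Ca(k)I$, then $G_k^2\preceq G_k$ and regularity give

$$W_{k+1}\preceq Ca(k)(1-a(k)\lambda(k))I\preceq Ca(k+1)I.$$

Since $\operatorname{tr}R\le\sup_xK(x,x)/m$, we get $\mathbb E\|w_n\|_0^2=\mathbb E\operatorname{tr}(RW_n)\lesssim a(n)$. This proves (4).

Finally, suppose that $\lambda^{\beta-\vartheta}\omega^\vartheta$ is bounded. Given $\epsilon>0$, write $f^\star=f'+f''$ with $f'\in\mathrm{span}\{\phi_j\}$ and $\|f''\|_\beta\le\epsilon$. The error of the run with target $f'$ tends to zero by (4), applied with any exponent in $(\beta,2)$. By (4) and homogeneity, the noiseless run with target $f''$ and initial value zero has mean-square error at most $C\epsilon^2$. Add the two runs and let $\epsilon\to0$. $\blacksquare$

**Proof of Theorem 2.** The upper bound in (a) is (4). Below, $\|\cdot\|$ denotes the $\ell^2$ norm or the operator norm.

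*Step 1: the kernel.* Let $\beta_0=\min\{\beta,1/2\}$, $q=2/\beta_0$ and $R=\mathrm{diag}(\sigma_j)$ on $\ell^2$, with $\sigma_j=j^{-q}$. Put $\varrho^2=M\operatorname{tr}R^{\beta_0}<\infty$ and

$$\mathcal C=\{R^{(1-\beta_0)/2}w:\|w\|\le\varrho\}.$$

By the Hahn-Mazurkiewicz theorem, every nonempty compact, connected, locally connected metric space is a continuous image of $[0,1]$. As $\mathcal C$ is compact and convex, there is a continuous surjection $\Phi:[0,1]\to\mathcal C$. Set $K(x,x')=\langle\Phi(x),\Phi(x')\rangle$.

The span of $\mathcal C$ is dense, so $\mathscr H_K$ is identified with $\ell^2$ and $K_x$ with $\Phi(x)$. Moreover, $\sup_x|f(x)|=\varrho\|f\|_{\beta_0}$. Thus $\mathscr H^\beta\subset C[0,1]$, and (1) uses ordinary evaluation.

For every $mI\preceq P\preceq MI$, some input law has covariance operator $R^{1/2}PR^{1/2}$. To construct it, take the spectral decomposition $R^{\beta_0/2}PR^{\beta_0/2}=\sum_is_iw_i\otimes w_i$, in which $\sum_is_i\le\varrho^2$. Put mass $s_i/\varrho^2$ at a preimage of $\varrho R^{(1-\beta_0)/2}w_i$, and the remaining mass at a preimage of $0$.

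Call $\{P_k\}$ *admissible* if $mI\preceq P_k\preceq MI$ and $\|P_{k+1}-P_k\|\le md(k)/h$. Independent inputs with covariances $R^{1/2}P_kR^{1/2}$ then satisfy Condition 3. They satisfy Condition 4 because $T_{k+h}-T_k\preceq md(k)R\preceq d(k)T_k$.

Take $v\equiv0$, and put $u_k=-R^{1/2}\mathbb Ee_k$ and $u^\star=R^{1/2}f^\star$. Independence and Jensen's inequality give

$$u_{k+1}=\big((1-a(k)\lambda(k))I-a(k)RP_k\big)u_k+a(k)\lambda(k)u^\star,\qquad\|u_k\|^2\le\mathbb E\|e_k\|_0^2. \tag{13}$$

Steps 2-4 prove the following statement.

*Claim.* Fix an admissible segment $P_0,\dots,P_{k'}$ with $k'\ge k_0$ and $P_{k'}=\bar mI$. For all large $n$, there are an admissible continuation and a target with $\|f^\star\|_\beta\le1$ such that $\|u_n\|^2\gtrsim\lambda^{\beta-\vartheta}(n)\omega^\vartheta(n)$. The implied constant does not depend on the segment.

*Step 2: a self-similar test vector.* Let $\xi_j=(\sigma_j^\vartheta-\sigma_{j+1}^\vartheta)^{1/2}$. For a polynomial $p(s)$, define

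$$[p]_\tau=\big(\xi_j\,p(\tau\sigma_j)\exp(-(1-\vartheta)\tau\sigma_j/2)\big)_{j\ge1}.$$

Put $F(s)=p^2(s)\exp(-(1-\vartheta)s)$. For $\tau\ge1$,

$$\|[p]_\tau\|^2=\tau^{-\vartheta}\Big(\vartheta\int_0^\infty F(s)s^{\vartheta-1}\mathrm ds+\mathcal O(\tau^{-1/q})\Big). \tag{14}$$

Indeed, the left side is a Riemann sum for $\vartheta\int_0^1F(\tau\sigma)\sigma^{\vartheta-1}\mathrm d\sigma$. For $\sigma\in[\sigma_{j+1},\sigma_j]$ we have $\sigma_j-\sigma\lesssim\sigma^{1+1/q}$, so

$$|F(\tau\sigma_j)-F(\tau\sigma)|\lesssim\tau\sigma^{1+1/q}\exp(-(1-\vartheta)\tau\sigma/2).$$

Integration against $\sigma^{\vartheta-1}$ gives an error $\mathcal O(\tau^{-\vartheta-1/q})$. The integral over $\sigma>1$ is exponentially small. This proves (14).

Let $U=[1+s]_\tau$ and $Z=[s]_\tau$. The identity

$$\big(\vartheta(1+s)^2-s^2\big)s^{\vartheta-1}\exp(-(1-\vartheta)s)=\frac{\mathrm d}{\mathrm ds}\Big(s^\vartheta(1+s)\exp(-(1-\vartheta)s)\Big)$$

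shows that its left side has integral zero over $(0,\infty)$. For large $\tau$, (14) therefore gives

$$\|U\|\asymp\|Z\|\asymp\tau^{-\vartheta/2},\qquad\|Z\|/\|U\|=\sqrt\vartheta+\mathcal O(\tau^{-1/q}).$$

Define the reflection

$$J(\tau)=I-2\,\frac{w\otimes w}{\|w\|^2},\qquad w=\frac U{\|U\|}+\frac Z{\|Z\|}.$$

It satisfies $JZ=-(\|Z\|/\|U\|)U$. Both $U$ and $Z$ have nonnegative entries, so $\|w\|^2\ge2$. The derivative of any $[p]_\tau$ has the form $\tau^{-1}[\tilde p]_\tau$ with $\tilde p$ a polynomial. Hence $\|J'(\tau)\|\lesssim1/\tau$ by (14).

Let $\psi(\tau)=\tau^\vartheta[1]_\tau$. Using $c(1-\vartheta)=2g$ and $c\vartheta+g=\bar m$, we compute

$$R\psi=\tau^{\vartheta-1}Z,\qquad c\psi'=\tau^{\vartheta-1}(c\vartheta U-\bar mZ).$$

Since $\Delta\sqrt\vartheta=c\vartheta$, it follows that for $\chi\in[0,1]$,

$$(\bar mI+\Delta\chi J)R\psi+c\psi'=\theta\,\tau^{\vartheta-1}U,\qquad|\theta|=\Big|c\vartheta-\Delta\chi\frac{\|Z\|}{\|U\|}\Big|\lesssim1-\chi+\tau^{-1/q}. \tag{15}$$

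*Step 3: the target and a stationary phase.* In Steps 3-4, write $\lambda=\lambda(n)$, $\omega=\omega(n)$ and $\Theta=\lambda^{(\beta-\vartheta)/2}$. Let $u^\star$ be the positive multiple of $(\xi_j\mathbf 1_{\{\lambda\le\sigma_j\le2\lambda\}})_j$ with norm $\lambda^{\beta/2}$. Then $\|f^\star\|_\beta\le1$. The sum of $\xi_j^2$ over this band is of order $\lambda^\vartheta$, so

$$\langle\psi(\tau),u^\star\rangle\ge0\ \text{ for all }\tau,\qquad\langle\psi(\tau),u^\star\rangle\gtrsim\Theta\ \text{ if }\tau\asymp1/\lambda. \tag{16}$$

Suppose that $P_j=\bar mI$ for $k'\le j<k$, where $k\le n$. Let $\tilde u$ solve the recursion (13) from $\tilde u_{k'}=u^\star$. This recursion is diagonal and $\lambda(\cdot)$ is nonincreasing. Induction shows that the $j$-th entry of $\tilde u_k$ is at least $u_j^\star\lambda(k)/(\lambda(k)+\bar m\sigma_j)$. Regularity gives $\prod_{j=k'}^{k-1}(1-a(j)\lambda(j))\le(\lambda(k)/\lambda(k'))^8$. Hence

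$$\tilde u_k\ge\frac{u^\star}{1+2\bar m}\ \text{ entrywise},\qquad\|u_k-\tilde u_k\|\le C(k')\lambda^8(k). \tag{17}$$

Let $C_*$ be a large constant, to be fixed in Step 4. If $\omega<C_*^2\lambda$, keep $P_k=\bar mI$ up to time $n$. Then (17) gives $\|u_n\|^2\gtrsim\lambda^\beta$ for large $n$, which proves the Claim in this case.

*Step 4: a drifting phase.* Suppose $\omega\ge C_*^2\lambda$. Then $d(n)\ge a(n)\omega/2$. Until $C_*$ is fixed, all implied constants are independent of it.

Let $n_1$ be the largest $k$ with $\sum_{j=k}^{n-1}a(j)\ge1/\lambda$. Then (8) holds on $[n_1,n]$. Define

$$\tau_n=C_*/\omega,\qquad\tau_k=\tau_{k+1}+ca(k),\qquad L=\tau_{n_1}\asymp1/\lambda,$$

$$\chi(\tau)=\min\{1,C_*(1-\tau/L)\},\qquad P(\tau)=\bar mI+\Delta\chi(\tau)J(\tau).$$

Take $P_k=\bar mI$ for $k'\le k<n_1$, and $P_k=P(\tau_{k+1})$ for $n_1\le k<n$. We have $P(L)=\bar mI$. On $[\tau_n,L]$ we have $mI\preceq P(\tau)\preceq MI$, and the Lipschitz constant of $P$ is at most $C(1/\tau_n+C_*/L)\lesssim\omega/C_*$. Therefore

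$$\|P_{k+1}-P_k\|\lesssim a(n)\omega/C_*\lesssim d(k)/C_*,$$

and the sequence is admissible when $C_*$ is large.

For $n_1\le k\le n$ and $1\le\tau\le L$, Lemma 1 with $\bar v=0$ and Jensen's inequality give $\|(I+\tau R)^{-1/2}u_k\|\lesssim\tau^{-\vartheta/2}\Theta$. Also $\|(I+\tau R)^{1/2}[p]_\tau\|\le\|[(1+s)p]_\tau\|\lesssim\tau^{-\vartheta/2}$. Thus, for each fixed polynomial $p$,

$$|\langle[p]_\tau,u_k\rangle|\lesssim\tau^{-\vartheta}\Theta. \tag{18}$$

In particular, $|\langle\psi'(\tau),u_k\rangle|\lesssim\Theta/\tau$ and $|\langle\psi''(\tau),u_k\rangle|\lesssim\Theta/\tau^2$.

Put $\ell_k=\langle\psi(\tau_k),u_k\rangle$. For $n_1\le k<n$ and $\tau=\tau_{k+1}$, relations (13), (15) and (16) give

$$\ell_{k+1}\ge\big\langle(1-a(k)\lambda(k))\psi(\tau)+ca(k)\psi'(\tau)-a(k)\theta\tau^{\vartheta-1}U,\ u_k\big\rangle .$$

Apply Taylor's formula to $\psi(\tau_k)=\psi(\tau+ca(k))$, and use (18) and $\lambda(k)\lesssim1/\tau$. This yields

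$$\ell_{k+1}\ge(1-a(k)\lambda(k))\ell_k-C\Theta\,a(k)\,\frac{1-\chi(\tau_{k+1})+\tau_{k+1}^{-1/q}}{\tau_{k+1}} .$$

The function $1-\chi$ vanishes for $\tau\le L(1-1/C_*)$. The error terms therefore sum to at most

$$C\Theta\big(C_*^{-1}+\tau_n^{-1/q}\big)\lesssim\Theta\,C_*^{-1/q}.$$

By (16), (17) and $\|\psi(L)\|\lesssim\lambda^{-\vartheta/2}$, we have $\ell_{n_1}\gtrsim\Theta$ for large $n$. By (8), $\prod_{k=n_1}^{n-1}(1-a(k)\lambda(k))\gtrsim1$. Fixing $C_*$ large enough now gives $\ell_n\gtrsim\Theta$. Consequently

$$\|u_n\|\ge\frac{\ell_n}{\|\psi(\tau_n)\|}\gtrsim\Theta\,\tau_n^{-\vartheta/2}\asymp\lambda^{(\beta-\vartheta)/2}\omega^{\vartheta/2}.$$

This proves the Claim. Starting from the constant segment $\bar mI$ and holding $P_k$ fixed after time $n-1$, we obtain $\mathcal E(n)\gtrsim\lambda^{\beta-\vartheta}(n)\omega^\vartheta(n)$.

*Step 5: the noise term.* Take $f^\star=0$, $P_k\equiv\bar mI$, and i.i.d. random signs $v(k)$ independent of the inputs. The variables $X_k=v(k)\phi_1(x(k))$ are orthogonal, with $\mathbb EX_k^2=\bar m$. By (2), for $k<n$,

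$$\mathbb E[X_k\langle f_n,\phi_1\rangle]=\bar m\,a(k)\prod_{j=k+1}^{n-1}\big(1-a(j)(\bar m+\lambda(j))\big).$$

Let $C_1=2(\bar m+1)$. Bessel's inequality and a telescoping sum give

$$\mathbb E\|f_n\|_0^2\ge\bar m\,a(n)\sum_{k=k_0}^{n-1}a(k)\prod_{j=k+1}^{n-1}(1-C_1a(j))=\frac{\bar m\,a(n)}{C_1}\Big(1-\prod_{j=k_0}^{n-1}(1-C_1a(j))\Big).$$

The last product tends to zero. Hence $\mathcal E(n)\gtrsim a(n)$, which completes (a).

*Step 6: divergence.* Suppose that $\lambda^{\beta-\vartheta}\omega^\vartheta$ is unbounded. Then $d(n)\ge a(n)\lambda(n)$ for infinitely many $n$. For these $n$, with $n_1$ as in Step 4, (8) gives $\sum_{k=n_1}^{n-1}d(k)\gtrsim1$. Hence $\sum_kd(k)=\infty$.

Any finite admissible segment can therefore be led back to $\bar mI$ along a straight line in finitely many admissible steps. Alternate this return with the Claim, applied at times along which $\lambda^{\beta-\vartheta}\omega^\vartheta\to\infty$. The result is one admissible sequence for which

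$$\sup_n\ \sup_{\|f^\star\|_\beta\le1}\|u_n\|=\infty .$$

The maps $f^\star\mapsto u_n$ are affine and continuous on $\mathscr H^\beta$. Their values at $f^\star=0$ are bounded, because (2) is then nonexpansive in $\mathscr H_K$ for $k\ge k_0$. By the uniform boundedness principle, $\sup_n\|u_n\|=\infty$ for some $f^\star\in\mathscr H^\beta$. Together with (13), this proves (b). $\blacksquare$

**Proof of Corollary 1.** Let $z=a\lambda$. Regularity gives $1/z(k+1)\le1/z(k)+1$ for large $k$, so $z(n)\gtrsim1/n$. The right side of (4) is the smaller of

$$\lambda^{\beta-\vartheta}+a\qquad\text{and}\qquad\lambda^\beta(1+d/z)^\vartheta+a .$$

Put $\beta_1=(\beta-\vartheta)_+$ and $\beta_2=\min\{\beta,\vartheta\}$. A sum of two nonnegative numbers dominates their weighted geometric means. The first expression is therefore at least $z^{\beta_1/(1+\beta_1)}$. The second is at least

$$\big(z^\beta(1+d/z)^\vartheta\big)^{1/(1+\beta)}\ge\big(z^{\beta-\beta_2}d^{\beta_2}\big)^{1/(1+\beta)}.$$

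With $z(n)\gtrsim1/n$ and Theorem 2(a), this proves the lower bound.

For the upper bound, take $a(k)=3(k+1)^{-r}$. Take $\lambda(k)=3(k+1)^{r-1}$ if $\beta\ge\vartheta$, and $\lambda(k)=3(k+1)^{r-\kappa}$ if $\beta<\vartheta$. By Remark 1, Conditions 1-2 hold and $d$ is regular. Substitution shows that one of the two expressions is of order $n^{-r}$. $\blacksquare$

## V. CONCLUSION

Under persistent excitation in operator order, the online regularized algorithm converges in the RKHS norm with no further condition on dependence or drift. Under two-sided excitation, drift multiplies the worst-case squared prediction bias by a factor of exact order $\min\{1/\lambda,\,1+d/(a\lambda)\}^\vartheta$. This determines which smoothness classes beyond the RKHS can be learned, and at what rate. The exact exponent remains open for specific kernels and for the smaller class of inputs with pointwise bounded density ratios, where Theorem 1 shows that it is at most $\vartheta$.

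## REFERENCES

[1] X. Zhang and T. Li, "Online learning in reproducing kernel Hilbert space with non-IID data," in *Proc. 62nd IEEE Conf. Decision and Control*, Singapore, 2023.

[2] Y. Chen, T. Li, and X. Zhang, "Online regularized statistical learning in reproducing kernel Hilbert space with non-stationary data," arXiv:2404.03211.

[3] S. Smale and Y. Yao, "Online learning algorithms," *Found. Comput. Math.*, vol. 6, no. 2, pp. 145-170, 2006.

[4] P. Tarrès and Y. Yao, "Online learning as stochastic approximation of regularization paths: Optimality and almost-sure convergence," *IEEE Trans. Inf. Theory*, vol. 60, no. 9, pp. 5716-5735, 2014.

[5] A. Dieuleveut and F. Bach, "Nonparametric stochastic approximation with large step-sizes," *Ann. Statist.*, vol. 44, no. 4, pp. 1363-1399, 2016.

[6] S. Smale and D.-X. Zhou, "Online learning with Markov sampling," *Anal. Appl.*, vol. 7, no. 1, pp. 87-113, 2009.

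[7] T. Hu and D.-X. Zhou, "Online learning with samples drawn from non-identical distributions," *J. Mach. Learn. Res.*, vol. 10, pp. 2873-2898, 2009.

[8] P. Roy and S. Saminger-Platz, "Online regularized learning algorithms in RKHS with β- and φ-mixing sequences," arXiv:2507.05929.

[9] S. Fischer and I. Steinwart, "Sobolev norm learning rates for regularized least-squares algorithms," *J. Mach. Learn. Res.*, vol. 21, 2020.

[10] R.-R. Liu and Z.-C. Guo, "Spectral algorithms in misspecified regression: Convergence under covariate shift," arXiv:2509.05106.

[11] L. Guo, "Estimating time-varying parameters by the Kalman filter based algorithm: Stability and convergence," *IEEE Trans. Autom. Control*, vol. 35, no. 2, pp. 141-147, 1990.

[12] S. Fackler, "J.-L. Lions' problem concerning maximal regularity of equations governed by non-autonomous forms," arXiv:1601.08012.

[13] S. Bechtel, C. Mooney, and M. Veraar, "Counterexamples to maximal regularity for operators in divergence form," arXiv:2401.05550.

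[14] P. Auscher, M. Egert, and B. W. Kosmala, "Singular solutions to parabolic equations in one space dimension," arXiv:2609.17351.

[15] J. Bergh and J. Löfström, *Interpolation Spaces: An Introduction*. Berlin: Springer, 1976.

[16] H. K. Khalil, *Nonlinear Systems*, 3rd ed. Upper Saddle River, NJ: Prentice Hall, 2002.
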